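\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fin}{\hfill$\diamond$}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\title{Optimal rate exponents for indicator-weighted moments of censored extremes in the Weibull domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worms and Worms estimate a negative extreme value index $\gamma_X$ from randomly censored data through moments of the $k$ largest log-excesses, with weights computed from the $k$ censoring indicators. We determine how much can be gained by using other functions of these indicators as weights. Let $p$ be the ultimate proportion of uncensored data, let $|\gamma_X|>b\geq0$, and suppose that $\kappa=p(1+b)<1/2$. We take log-lifetimes which are exactly generalized Pareto, and censoring distributions which have the same endpoint and satisfy only a first order condition. On this class, the Kaplan-Meier and Leurgans weights guarantee no rate $k^{-r}$ with $r>\kappa$. We prove that the supremum of the attainable exponents for the moments is $\pi\kappa/(2+2(\pi-2)\kappa)$ for non-negative weights of total mass at most one, and $\frac2\pi\arcsin\sqrt\kappa$ for arbitrary real weights. Both values lie strictly between $\kappa$ and $1/2$. The optimal non-negative weights remain consistent under first order conditions alone. For $b=0$, they also give the best exponent, among such weights, for the type~2 estimators of $\gamma_X$ of integer order.
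\end{abstract}

\section{Introduction}

A usual way of adapting a tail estimator to random censoring is to keep its formula and to replace the equal weights $1/k$ of the largest observations by weights taken from survival analysis. This was done in \cite{WW14} for the Hill estimator, and in \cite{WW15} for moment estimators in the Weibull domain of attraction. The latter paper proves consistency for two kinds of weights and does not give rates. Here we ask how accurate its method can be made, when the weights are chosen in the best possible way.

We first fix the framework. Let $(X_i)$ and $(C_i)$ be independent i.i.d.\ non-negative samples, with continuous distribution functions $F$ and $G$. The data are $Z_i=X_i\wedge C_i$ and $\delta_i=\bI_{X_i\leq C_i}$, for $i\leq n$. We write $\bar F=1-F$, and $\bar H=\bar F\bar G$ for the survival function of $Z_1$. Both $F$ and $G$ belong to the Weibull domain, with indices $\gamma_X<0$ and $\gamma_C<0$, and they have the same endpoint $x^*$. We put
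\[
 g=|\gamma_X|,\qquad p=\frac{\gamma_C}{\gamma_X+\gamma_C}.
\]
Let $Z_{1,n}\leq\dots\leq Z_{n,n}$ be the order statistics and let $\delta_{(i)}$ be the indicator attached to $Z_{n-i+1,n}$. For weights $w_1,\dots,w_k$ and $\alpha\geq1$, the weighted moments are
\[
 M_n^{(\alpha)}=\sum_{i=1}^k w_i\,\log^\alpha\frac{Z_{n-i+1,n}}{Z_{n-k,n}} .
\]
With $D_n=\log(x^*/Z_{n-k,n})$, we measure their error by
\[
 \cE_n^{(\alpha)}=\frac{M_n^{(\alpha)}}{D_n^\alpha}-\int_0^1(1-v^g)^\alpha\,dv .
\]
Define
\[
 \hat S_0=0,\qquad \hat S_i=\prod_{j=i+1}^k\Big(1-\frac{\delta_{(j)}}j\Big)\quad(1\leq i\leq k).
\]
The Leurgans weights of \cite{WW15} are $w_i=\hat S_i-\hat S_{i-1}$. The Kaplan-Meier weights are the same, except that $w_1$ is multiplied by $\delta_{(1)}$ (see Proposition 1 there). Up to an equivalent normalization, Theorem 1 of \cite{WW15} says that $\cE_n^{(\alpha)}\to0$ in probability for both. It yields the consistency of the type 1, type 2 and Moment estimators of $\gamma_X$, which can be written
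\begin{align*}
 \hat\gamma_{n,1}^{(\alpha)}&=\frac1{\alpha+2}-\frac1{(\alpha+1)(\alpha+2)}\bigg(\frac{M_n^{(\alpha)}M_n^{(\alpha+2)}}{(M_n^{(\alpha+1)})^2}-1\bigg)^{-1},\\
 \hat\gamma_{n,2}^{(\alpha)}&=1-\frac{\alpha}{(\alpha+1)(1-R_n)},\qquad\text{where } R_n=\frac{M_n^{(1)}M_n^{(\alpha)}}{M_n^{(\alpha+1)}},
\end{align*}
and $\hat\gamma_{n,Mom}=M_n^{(1)}+\hat\gamma_{n,2}^{(1)}$. An estimator is set to $0$ when its formula is undefined.

Later work has identified strong censoring as the difficult case. For heavy tails, \cite{BWW19} obtains the rate $\sqrt k$ for the estimator of \cite{WW14} when $p>1/2$, and conjectures the rate $k^p$ when $p<1/2$. It also treats Box-Cox statistics, under a condition analogous to $p(1+g)>1/2$. In \cite{BR}, extreme Kaplan-Meier integrals and a censored Moment estimator are shown to be asymptotically normal in all domains of attraction, under a second moment condition which limits the censoring. For heavy tails, \cite{NGM} recovers the rate $\sqrt k$ for every $p$, under second order conditions, by changing the weights: the estimated survival function is raised to a power and truncated.

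It is natural to hope for a similar repair in the Weibull domain. There is, however, a difference. In the Pareto model the index is a scale parameter of the log-excesses, so that one linear constraint on the weights calibrates the first moment for all indices. In the Weibull domain the index is a shape parameter, and the same weights must integrate the whole family of functions $1-v^g$ correctly. We show that, when $p(1+g)$ can be smaller than $1/2$, this family is rich enough to forbid the rate $\sqrt k$, but still leaves room for a polynomial gain over the Leurgans weights. For the moments, we compute the exact exponent of this gain, with and without a sign constraint on the weights. The lower bounds concern the weighting method, and not all estimators of $\gamma_X$.

The proofs turn the question into one of analytic continuation, and borrow several ideas. Exponents given by the two-constants theorem are classical. An arcsine exponent for the extrapolation of Laplace transforms is found in \cite{BG}, and \cite{PSW} uses complex analysis to find optimal rates of linear estimators. Our non-negative weights rely on M\"untz-Legendre functions and on their concentration on a bounded range, in the spirit of \cite{BEZ}, and on a product estimate of the kind introduced in \cite{Newman}.

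The results are stated in Section \ref{res}, illustrated in Section \ref{size} and commented on in Section \ref{conc}. Section \ref{proofs} derives them from five lemmas, which are proved in the Appendix.

\section{Results}\label{res}

\subsection{Assumptions}

Throughout the paper, $k=k_n$ is a given sequence with $k\to\infty$ and $k/n\to0$, and $L=\log k$. As in \cite{WW15}, we assume
\begin{itemize}
\item[(A)] $F$ and $G$ are in maximum domains of attraction with indices $\gamma_X<0$ and $\gamma_C<0$, and have the same right endpoint $x^*$.
\end{itemize}

\begin{defi}
A \emph{weighting} is a rule which gives, for each $n$, real weights $w_1,\dots,w_k$ as arbitrary functions of $(\delta_{(1)},\dots,\delta_{(k)})$. It is \emph{proper} if $w_i\geq0$ and $\sum_iw_i\leq1$.
\end{defi}

The Kaplan-Meier and Leurgans weightings are proper. Assumption (A) says nothing about the speed at which the tail of $F$ approaches its limit, so we isolate this source of bias. For $0\leq y\leq1$, let
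\[
 S(y)=\frac{\bar F(x^*e^{-D_n(1-y)})}{\bar F(x^*e^{-D_n})},\qquad
 \Delta_n=\sup_{0\leq y\leq1}|S(y)^g-(1-y)| .
\]
The quantity $\Delta_n$ depends only on $F$ and on the threshold, and tends to $0$ in probability under (A). It vanishes when $F$ is the distribution $F_g$ defined by
\[
 \bar F_g(x)=(1-\log x)^{1/g},\qquad 1\leq x\leq e,
\]
for which $\log X$ is exactly generalized Pareto. Our lower bounds hold even in this favourable case.

\begin{defi}
For $0<p<1$ and $b\geq0$, let $\cP(p,b)$ be the class of pairs $(F_g,G)$, with $g>b$, which satisfy (A) and $\gamma_C/(\gamma_X+\gamma_C)=p$. A sequence of errors \emph{has exponent $r$ on $\cP(p,b)$} if it is $O_\bP(k^{-r})$ for each pair in this class.
\end{defi}

No uniformity over the class is required. The choice $b=0$ allows every negative index. We set
\[
 \kappa=p(1+b),\qquad r_+(\kappa)=\frac{\pi\kappa}{2+2(\pi-2)\kappa},\qquad r_*(\kappa)=\frac2\pi\arcsin\sqrt\kappa ,
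\]
the last one being used only for $\kappa<1/2$. In that range, $r_+(\kappa)$ and $r_*(\kappa)$ both belong to $(\kappa,1/2)$.

\subsection{Asymptotic results}

We begin with what the existing weights can achieve. The following statement covers both weightings of \cite{WW15}, and the normalized weights used in \cite{BR}.

\begin{prop}\label{old}
Let $\kappa<1/2$ and $\alpha\geq1$. Consider a proper weighting which equals the Kaplan-Meier one whenever $\delta_{(1)}=1$. If $\cE_n^{(1)}$ or $\hat\gamma^{(\alpha)}_{n,2}-\gamma_X$ has exponent $r$ on $\cP(p,b)$, then $r\leq\kappa$.
\end{prop}

Our first theorem goes beyond this limit, while keeping consistency in the whole domain.

\begin{theo}\label{up}
For each $b\geq0$ there is a proper weighting, given by (\ref{wstar}) below and depending on no unknown parameter, such that under (A), for every $\alpha\geq1$:
\begin{itemize}
\item[(i)] $\cE_n^{(\alpha)}\to0$ in probability;
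\item[(ii)] if $g\geq b$, then $\cE_n^{(\alpha)}=O_\bP(\Delta_n+k^{-r})$ for every $r<\min(r_+(\kappa),1/2)$.
\end{itemize}
\end{theo}

The estimators of types 1 and 2 are smooth functions of the ratios $M_n^{(a)}/D_n^a$ near their limits, and $0\leq M_n^{(1)}\leq D_n$ for proper weights. This gives the next corollary.

\begin{cor}\label{est}
Under (A), with the weights of Theorem \ref{up}, the estimators $\hat\gamma^{(\alpha)}_{n,1}$, $\hat\gamma^{(\alpha)}_{n,2}$ and $\hat\gamma_{n,Mom}$ are consistent. For $g$ and $r$ as in (ii), the first two have error $O_\bP(\Delta_n+k^{-r})$, and the third has error $O_\bP(\Delta_n+D_n+k^{-r})$.
\end{cor}

The main result is that no proper weighting does better, even if it is designed for the given values of $p$ and $b$.

\begin{theo}\label{low}
Let $\kappa<1/2$, and consider any proper weighting.
\begin{itemize}
\item[(i)] If $\cE_n^{(1)}$ has exponent $r$ on $\cP(p,b)$, then $r\leq r_+(\kappa)$.
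\item[(ii)] If $\alpha\geq1$ is an integer and $\hat\gamma_{n,2}^{(\alpha)}-\gamma_X$ has exponent $r$ on $\cP(p,b)$, then
\[
 r\leq\frac{\pi\kappa_\alpha}{2(\pi\kappa_\alpha+1-2\kappa)}<\frac12,\qquad\text{where }\kappa_\alpha=p\,(1+(\alpha+1)b).
\]
\end{itemize}
\end{theo}

For $b=0$, the bound in (ii) equals $r_+(p)$ and matches Corollary \ref{est}. Moreover $D_n=(k/n)^{pg+o_\bP(1)}$, which is $o_\bP(1/k)$ when $\log k=o(\log n)$. We deduce the following.

\begin{cor}\label{sharp}
Let $p<1/2$ and let $\alpha\geq1$ be an integer. Over all proper weightings, the supremum of the exponents of $\hat\gamma^{(\alpha)}_{n,2}-\gamma_X$ on $\cP(p,0)$ is
\[
 \frac{\pi p}{2+2(\pi-2)p}.
\]
For the Kaplan-Meier and Leurgans weightings it is at most $p$. If $\log k=o(\log n)$, the same statements hold for $\hat\gamma_{n,Mom}-\gamma_X$.
\end{cor}

Finally, we remove every constraint on the sign and the size of the weights.

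\begin{theo}\label{signed}
Let $\kappa<1/2$.
\begin{itemize}
\item[(i)] For any weighting, if $\cE_n^{(1)}$ has exponent $r$ on $\cP(p,b)$, then $r\leq r_*(\kappa)$.
\item[(ii)] There is a weighting, depending on $p$ and $b$, with the following property. If (A) holds with this value of $p$, if $g\geq b$ and if $\Delta_n=O_\bP(k^{-1/2})$, then $\cE_n^{(\alpha)}=O_\bP(k^{-r})$ for all $\alpha\geq1$ and $r<r_*(\kappa)$. In particular, this holds on $\cP(p,b)$.
\end{itemize}
\end{theo}

\begin{rmk}\rm
Only a first order condition is imposed on $G$, and the lower bounds use this. They do not conflict with \cite{EFG}, where the rate $\sqrt k$ is obtained for every $p$, with another kind of estimator and under second order conditions which involve $G$.
\end{rmk}

\begin{rmk}\rm
The comparison between Proposition \ref{old} and Theorem \ref{up} concerns the worst case over $g>b$. We do not claim that the new weights beat the Leurgans weights when $g$ is much larger than $b$.
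\end{rmk}

\section{Size of the improvement}\label{size}

The table gives the limit on the exponent of the existing weights, and the two optimal exponents for the moments.
\begin{center}
\begin{tabular}{l|cccccc}
Kaplan-Meier, Leurgans: $\kappa$ & 0.05 & 0.10 & 0.20 & 0.25 & 0.30 & 0.40\\ \hline
proper weights: $r_+(\kappa)$ & 0.074 & 0.141 & 0.256 & 0.306 & 0.351 & 0.431\\
real weights: $r_*(\kappa)$ & 0.144 & 0.205 & 0.295 & 0.333 & 0.369 & 0.436
\end{tabular}
\end{center}
As $\kappa\to0$, proper weights multiply the exponent by $\pi/2$, whereas real weights raise it to the order $\sqrt\kappa$.

The factor $\pi/2$ has a simple meaning. To reduce the variance, one gives no weight to the observations at which the estimated tail survival function is below some level $u$. If the removed mass is placed on the last retained observation, the bias for $g=b$ is of order $u^{1+b}$. Lemma \ref{pos} below redistributes the mass among the retained observations, without more than doubling any weight, and brings the bias down to $u^{\pi(1+b)/2-o(1)}$ for all $g\geq b$ at once.

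These are asymptotic statements. We have run no simulations, and the $o(1)$ terms in the exponents may decrease slowly.

\section{Conclusion}\label{conc}

When $p(1+b)<1/2$, the weights of \cite{WW15} can be improved by a power of $k$, but no weights based on the censoring indicators bring the first moment to the rate $\sqrt k$ on $\cP(p,b)$. We have found the optimal exponents for the moments, and, for $b=0$ and proper weights, for the type 2 estimators of integer order. For these estimators a gap remains when $b>0$. We have not proved a lower bound over all proper weightings for the type 1 estimators, or for non-integer $\alpha$.

\section{Proofs of the theorems}\label{proofs}

The letter $C$ denotes constants which do not depend on $n$. A \emph{distortion} is an absolutely continuous function $\Psi:[0,1]\to\bR$ with $\Psi(0)=0$ and $\Psi(1)=1$. We put
\[
 \err_b(\Psi)=\sup_{a\geq b}\Big|\int_0^1v^a(\Psi'(v)-1)\,dv\Big|,\qquad \beta_0=\frac1{2p}-b .
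\]
Note that $\beta_0-1=(1-2\kappa)/(2p)$. Let also
\[
 y_i=\frac1{D_n}\log\frac{Z_{n-i+1,n}}{Z_{n-k,n}},\qquad N(y)=\#\{i\leq k:y_i>y\},\qquad \hat S(y)=\hat S_{N(y)} .
\]
The constructions rest on three lemmas.

\begin{lem}\label{pos}
Let $b\geq0$. There are distortions $\Psi_u$, $0<u\leq1$, such that $0\leq\Psi_u'\leq2$, such that $\Psi_u=0$ on $[0,u]$ for all small $u$, and such that, as $u\to0$,
\[
 \int_0^1|\Psi_u'-1|\to0,\qquad \err_b(\Psi_u)\leq u^{\pi(1+b)/2-o(1)} .
\]
\end{lem}

\begin{lem}\label{sgn}
Let $\kappa<1/2$. For each $k\geq2$ there is a distortion $\Psi$ with
\[
 |\Psi'(v)|\leq Ck^{1/2-r_*(\kappa)}v^{\beta_0-1},\qquad \err_b(\Psi)\leq Ck^{-r_*(\kappa)} .
\]
\end{lem}

\begin{lem}\label{km}
Under (A), if $\beta>0$ and $\beta+g\geq1/(2p)$, then for every $\epsilon>0$,
\[
 \int_0^1|\hat S(y)^\beta-S(y)^\beta|\,dy=O_\bP(k^{-1/2+\epsilon}).
\]
\end{lem}

For the lower bounds we need a family of censoring distributions. Call a measurable function $q:(0,\infty)\to[p/2,(1+p)/2]$ \emph{admissible} if $q(\xi)\to p$ as $\xi\to\infty$. Put
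\[
 s_q(\xi)=\int_0^\xi q,\qquad z(\xi)=\exp\big(1-e^{-gs_q(\xi)}\big),
\]
so that $-\log\bar F_g(z(\xi))=s_q(\xi)$. Define $G$ on $[1,e]$ by $-\log\bar G(z(\xi))=\xi-s_q(\xi)$. The derivative of $\log\bar G$ with respect to $\log\bar F_g$ is $(1-q)/q$, which tends to $(1-p)/p$. Hence $(F_g,G)\in\cP(p,b)$ whenever $g>b$.

The variables $E_j=-\log\bar H(Z_j)$ are standard exponential, and $\bP(\delta_j=1\mid E_j)=q(E_j)$. We denote by $\bP_q$ the law of the sequence $(E_j,\delta_j)$, and by $\bP_p$ this law for constant $q=p$. It does not depend on $g$. We have
\begin{equation}\label{xy}
 y_i=1-e^{-gx_i},\qquad\text{where } x_i=s_q(E_{n-i+1,n})-s_q(E_{n-k,n}).
\end{equation}
Thus all values of $g$ can be studied on one probability space. Define
\[
 h_z(x)=\int_0^xe^{-zs}\,ds,\qquad m_a(z)=\sum_{i=1}^kw_i\,h_z(x_i)^a ,
\]
for real $z$ and $a\geq1$, and for complex $z$ when $a$ is an integer. In the latter case $m_a$ is a random entire function. By (\ref{xy}), $M_n^{(a)}/D_n^a=g^am_a(g)$.

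The next lemma says that weights which are accurate for every $G$ must make these functions small far to the left of the origin.

\begin{lem}\label{grow}
Let $0<r<1/2$ and $0<g<1/(2p)$. Put $\beta=1/(2p)-g$ and $V_n=Lk^{1/2-r}$.
\begin{itemize}
\item[(i)] Suppose that $\cE_n^{(1)}=o_\bP(k^{-r})$ for $F_g$ and every admissible $q$. Then, under $\bP_p$, we have $\sup_\cK|m_1|=o_\bP(V_n)$ for every compact $\cK\subset\{\re z>-\beta\}$.
\item[(ii)] Suppose that the weighting is proper, that $\alpha\geq1$, and that $\hat\gamma^{(\alpha)}_{n,2}-\gamma_X=o_\bP(k^{-r})$ for both $F_g$ and $F_{2g}$ and every admissible $q$. Then, under $\bP_p$,
\[
 m_{\alpha+1}\big(-\beta/(\alpha+1)\big)=o_\bP(V_n)\,m_{\alpha+1}(g).
\]
\end{itemize}
\end{lem}

The last lemma is a form of the two-constants theorem.

\begin{lem}\label{two}
Let $a<a'$, $A\in\bR$, $B>0$ and $L_n\to\infty$. Let $f_n$ be entire functions, and $v=\limsup L_n^{-1}\log|f_n|$. Suppose that $\limsup L_n^{-1}\log\sup_\cK|f_n|\leq A$ for every compact $\cK\subset\{\re z>a\}$, and that $v\leq A-B$ almost everywhere on $(a',\infty)$. Then
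\[
 v(z)\leq A-\frac{2B}\pi\re\arcsin\frac{z-a}{a'-a}\qquad(\re z>a,\ z\notin[a',\infty)).
\]
\end{lem}

\subsection{Proof of Theorem \ref{up} and of Theorem \ref{signed} (ii)}

Let $\Psi$ be a distortion, possibly random, and let $w_i=\Psi(\hat S_i)-\Psi(\hat S_{i-1})$. Put $Q(v)=\sup\{y:S(y)>v\}$ for $0<v<1$. By Fubini's theorem,
\[
 \frac{M_n^{(\alpha)}}{D_n^\alpha}=\int_0^1\Psi(\hat S(y))\,d(y^\alpha),\qquad
 \int_0^1\Psi(S(y))\,d(y^\alpha)=\int_0^1Q(v)^\alpha\Psi'(v)\,dv .
\]
Since $S(Q(v))=v$, we have $|Q(v)-(1-v^g)|\leq\Delta_n$. Therefore
\begin{equation}\label{dec}
 |\cE_n^{(\alpha)}|\leq\alpha T_1+\alpha\Delta_n\int_0^1|\Psi'|+T_2,
\end{equation}
where
\[
 T_1=\int_0^1|\Psi(\hat S)-\Psi(S)|\,dy,\qquad T_2=\Big|\int_0^1(1-v^g)^\alpha(\Psi'(v)-1)\,dv\Big| .
\]
If $|\Psi'(v)|\leq Av^{\beta-1}$, with $\beta$ as in Lemma \ref{km}, then
\begin{equation}\label{t1}
 T_1\leq \frac A\beta\int_0^1|\hat S^\beta-S^\beta|\,dy=A\,O_\bP(k^{-1/2+\epsilon}).
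\end{equation}
The binomial series of $(1-v^g)^\alpha$ has absolutely summable coefficients, and its constant term does not contribute to $T_2$. Hence
\begin{equation}\label{t2}
 T_2\leq C\err_b(\Psi)\qquad\text{if }g\geq b.
\end{equation}
Theorem \ref{signed} (ii) follows from (\ref{dec}), (\ref{t1}) and (\ref{t2}), with $\beta=\beta_0$ and the distortion of Lemma \ref{sgn}.

For Theorem \ref{up}, let $\hat p=k^{-1}\sum_{i\leq k}\delta_{(i)}$ and define
\begin{equation}\label{wstar}
 w_i=\Psi_{\hat u}(\hat S_i)-\Psi_{\hat u}(\hat S_{i-1}),\qquad \hat u=k^{-\hat p/(1+(\pi-2)(1+b)\hat p)},
\end{equation}
with $\Psi_u$ from Lemma \ref{pos}. This weighting is proper, and $\int|\Psi_{\hat u}'|=1$. Since $\hat p\to p$ in probability (see Section \ref{rv}), we have $\hat u=k^{-\sigma+o_\bP(1)}$ with $\sigma=p/(1+(\pi-2)\kappa)$.

To prove (i), note that $T_2\leq\int|\Psi'_{\hat u}-1|\to0$ in probability. For $\beta=\max(1,1/(2p))$, we have $|\hat S-S|^\beta\leq|\hat S^\beta-S^\beta|$. Thus $T_1\leq2\int|\hat S-S|\to0$ in probability, by Jensen's inequality and Lemma \ref{km}.

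To prove (ii), observe that
\[
 \sigma\pi(1+b)/2=r_+(\kappa),\qquad \sigma(\beta_0-1)=1/2-r_+(\kappa).
\]
By (\ref{t2}), $T_2\leq k^{-r_+(\kappa)+o_\bP(1)}$. If $\kappa<1/2$, then $\beta_0>1$. With probability tending to one, $\Psi_{\hat u}'$ vanishes on $(0,\hat u)$, so that $\Psi_{\hat u}'(v)\leq2\hat u^{1-\beta_0}v^{\beta_0-1}$. Then (\ref{t1}) gives $T_1=O_\bP(k^{-r_+(\kappa)+2\epsilon})$. If $\kappa\geq1/2$, we apply (\ref{t1}) with $\beta=1$ and $A=2$. \fin

\subsection{Proof of Theorem \ref{signed} (i)}\label{sub}

All the bounds claimed in Proposition \ref{old}, Theorem \ref{low} and Theorem \ref{signed} (i) belong to $(0,1/2)$. By decreasing $r$, it is enough to prove them when $0<r<1/2$ and the error is $o_\bP(k^{-r})$ for each pair in $\cP(p,b)$. We assume this from now on, and we work under $\bP_p$.

Let $f_n(z)=(1+z)m_1(z)-1$. For $F_g$ we have $\cE_n^{(1)}=gf_n(g)/(1+g)$. Hence $k^rf_n(x)\to0$ in probability for every $x>b$. Lemma \ref{grow} (i), with $g$ close to $b$, gives $\sup_\cK|f_n|=o_\bP(V_n)$ for every compact $\cK\subset\{\re z>-\beta_0\}$.

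By dominated convergence, $k^rf_n(x)\to0$ in measure for the product of $\bP_p$ and the measure $e^{-x}dx$ on $(b,\infty)$. We can therefore select a subsequence and a sample point for which $k^rf_n(x)\to0$ for almost every $x>b$, and $\sup_\cK|f_n|/V_n\to0$ for each set $\cK$ of a countable exhaustion of the half-plane.

Apply Lemma \ref{two} with $L_n=L$, $a=-\beta_0$, $a'=b$, $A=1/2-r$ and $B=1/2$. Whatever the weights, $f_n(-1)=-1$. We obtain
\[
 0\leq\frac12-r-\frac1\pi\arcsin(1-2\kappa),
\]
that is, $r\leq\pi^{-1}\arccos(1-2\kappa)=r_*(\kappa)$. \fin

\subsection{Proof of Theorem \ref{low}}

We treat the two parts together. For (i), keep the same $f_n$, and put $K_n=1+m_1$ and $b'=b$. For (ii), put $\nu=\alpha+1$, $b'=\nu b$, and
\[
 f_n(z)=(1+z)\,m_\nu(z/\nu)-(\nu+z)\,m_1(z/\nu)\,m_\alpha(z/\nu),\qquad K_n(x)=m_\nu(x/\nu).
\]
In case (ii), the assumption means that, for $F_g$,
\begin{equation}\label{R0}
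 R_n=R(g)+o_\bP(k^{-r}),\qquad\text{where } R(g)=\frac{1+\nu g}{\nu(1+g)} .
\end{equation}
In particular $K_n>0$ with probability tending to one. The following four properties hold in both cases.
\begin{itemize}
\item[(a)] $K_n$ is non-increasing and log-convex on $\bR$, and $|f_n(z)|\leq C(1+|z|)K_n(\re z)$.

Indeed, $h_z(x)$ is non-increasing and log-convex in real $z$, and these properties are preserved by positive powers and by sums with non-negative coefficients. Moreover $|h_z|\leq h_{\re z}$, and $m_1m_\alpha\leq m_\nu$ on $\bR$ by H\"older's inequality and $\sum w_i\leq1$.

\item[(b)] $|f_n(a)|\geq|1+a|\,K_n(a)$ for $-2<a<-1$.

This holds because the two terms which make up $f_n(a)$ have the same sign.

\item[(c)] $f_n(x)=o_\bP(k^{-r})K_n(0)$ for every $x>b'$.

In case (i) we use $K_n\geq1$. In case (ii), $f_n(\nu g)=\nu(1+g)(R(g)-R_n)K_n(\nu g)$.

\item[(d)] $K_n(-\beta)=o_\bP(V_n)K_n(0)$ for every $\beta\in(1,\beta_0)$.

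This follows from Lemma \ref{grow}, since $m_\nu(g)\leq m_\nu(0)$.
\end{itemize}

Fix $\beta\in(1,\beta_0)$ and $a$ with $\max(-\beta,-2)<a<-1$. As in Section \ref{sub}, choose a subsequence and a sample point for which (d) holds with $o$ in place of $o_\bP$, and so does (c) for almost every $x>b'$. Put
\[
 v_n=L^{-1}\log|f_n/K_n(a)|,\qquad v=\limsup v_n .
\]
Recall that $K_n(0)\leq K_n(a)$. By (a) and (c), Lemma \ref{two} applies with $a'=b'$, $A=0$ and $B=r$. It gives
\begin{equation}\label{right}
 v(z)\leq-\frac{2r}\pi\re\arcsin\frac{z-a}{b'-a}\qquad(\re z>a,\ z\notin[b',\infty)).
\end{equation}
On the other side of $a$, log-convexity on $[-\beta,a]$ and (d) give
\begin{equation}\label{left}
 v(z)\leq\Big(\frac12-r\Big)\frac{a-\re z}{a+\beta}\qquad(-\beta\leq\re z\leq a).
\end{equation}
The functions $v_n$ are subharmonic and uniformly bounded above near $a$, and $\liminf v_n(a)\geq0$ by (b). The submean inequality and Fatou's lemma yield $\int_0^{2\pi}v(a+\rho e^{it})\,dt\geq0$ for small $\rho>0$. We insert (\ref{right}) and (\ref{left}), divide by $\rho$, and let $\rho\to0$. This gives
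\[
 \frac{2r}{\pi(b'-a)}\leq\frac{1/2-r}{a+\beta}.
\]
Now let $a\to-1$ and $\beta\to\beta_0$, and write $\kappa'=p(1+b')$. We get $2r(1-2\kappa)\leq\pi\kappa'(1-2r)$, or
\[
 r\leq\frac{\pi\kappa'}{2(\pi\kappa'+1-2\kappa)} .
\]
This is the claim, since $\kappa'=\kappa$ in case (i) and $\kappa'=\kappa_\alpha$ in case (ii). \fin

\subsection{Proof of Proposition \ref{old}}

Under $\bP_p$ the $\delta_{(i)}$ are independent Bernoulli variables. Thus $\log\hat S_1$ has mean $-pL$ and bounded variance. Also $x_1=pL+O_\bP(1)$. On the event $\{\delta_{(1)}=1\}$, which has probability $p$, we have $w_1=\hat S_1$. Keeping only the first term of the sum, we get on this event
\[
 m_a(-\beta/a)\geq k^{p(\beta-1)+o_\bP(1)}\qquad(a\geq1,\ 1<\beta<\beta_0).
\]
By Lemma \ref{grow} and the bound $m_{\alpha+1}(g)\leq g^{-\alpha-1}$, the left-hand side is $o_\bP(V_n)$, for $a=1$ or $a=\alpha+1$ according to the case. So $p(\beta-1)\leq1/2-r$. Letting $\beta\to\beta_0$ gives $r\leq\kappa$. \fin

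\section{Appendix}

\subsection{Regular variation and the tail sample}\label{rv}

We use Potter's bound (\cite{dHF}, Proposition B.1.9). If $f$ is regularly varying at $0$ with index $\varrho$, and $\eta>0$, then
\begin{equation}\label{potter}
 f(tx)/f(t)\leq2x^{\varrho-\eta}\qquad\text{for all small $t$ and all } 0<x\leq1 .
\end{equation}
Under (A), the functions $t\mapsto\bar F(x^*e^{-t})$ and $t\mapsto\bar H(x^*e^{-t})$ are regularly varying at $0$, with indices $1/g$ and $1/(pg)$, and $D_n\to0$ in probability.

Define $S_G$ and $S_H$ like $S$, with $G$ and $H$ in place of $F$. Given $Z_{n-k,n}$, the pairs $(y_i,\delta_{(i)})$ form an ordered, randomly censored sample of size $k$, with lifetime and censoring survival functions $S$ and $S_G$. These monotone functions converge uniformly, in probability, to $(1-y)^{1/g}$ and $(1-y)^{1/|\gamma_C|}$. It follows that $\Delta_n\to0$ in probability. It also follows that $\hat p\to p$ in probability, because $k\hat p$ is conditionally binomial with success probability $-\int S_G\,dS\to p$.

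\subsection{Proof of Lemma \ref{pos}}

Put $c=1+b$ and $T=\log(1/u)$. We first fix $\epsilon\in(0,1/4)$ and let $T\to\infty$. Constants may depend on $\epsilon$, but not on $T$. Set
\[
 T'=(1-\epsilon)T,\qquad \tau=\frac\pi{c(1-2\epsilon)T},\qquad J=\lceil\tau^{-1}\log T\rceil,
\]
and consider the distinct nodes $\lambda_0=1$ and $\lambda_j=c\cosh((j-\frac12)\tau)$, $1\leq j\leq J$. We have $J=O(T\log T)$, $\lambda_J=O(T)$, and
\begin{equation}\label{sum}
 \sum_{j=0}^J\frac1{\lambda_j}\leq2+\frac1{c\tau}\int_0^\infty\frac{ds}{\cosh s}=2+\frac{(1-2\epsilon)T}2 .
\end{equation}

\noindent\emph{Moving the mass.} Let $\mathcal V$ be the span of the functions $e^{-\lambda_js}$ in $L^2(0,\infty)$. It has the M\"untz-Legendre orthonormal basis $\varphi_0,\dots,\varphi_J$ (see \cite{BEZ}), where $\varphi_j$ has Laplace transform
\[
 \frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{l<j}\frac{z-\lambda_l}{z+\lambda_l}.
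\]
On the line $\re z=-\epsilon$, the $l$-th factor of the product has modulus at most
\[
 \frac{\lambda_l+\epsilon}{\lambda_l-\epsilon}\leq\exp\frac{2\epsilon}{(1-\epsilon)\lambda_l}.
\]
By Plancherel's formula and (\ref{sum}),
\[
 e^{-2\epsilon T'}\int_0^\infty\varphi_j^2e^{2\epsilon s}ds\leq C\exp\Big(2\epsilon T\Big(\frac{1-2\epsilon}{1-\epsilon}-(1-\epsilon)\Big)\Big)\leq Ce^{-2\epsilon^3T}.
\]
Consequently both $\int_{T'}^\infty\varphi_j^2$ and, by the Cauchy-Schwarz inequality, $(\int_{T'}^\infty\varphi_j)^2$ are at most $Ce^{-2\epsilon^3T}$. For large $T$, the Gram matrix of the $\varphi_j$ on $[0,T']$ thus has all its eigenvalues above $1/2$. Hence there is a unique $\theta\in\mathcal V$ such that
\begin{equation}\label{theta}
 \int_0^{T'}\theta\varphi=\int_{T'}^\infty\varphi\qquad\text{for all }\varphi\in\mathcal V,
\end{equation}
and $\|\theta\|_2^2\leq CJe^{-2\epsilon^3T}$. Since $\varphi_j(0)^2=2\lambda_j$, every $\varphi\in\mathcal V$ satisfies $\varphi(0)^2\leq2\|\varphi\|_2^2\sum_j\lambda_j$. We apply this to $\theta(s+\cdot)\in\mathcal V$, for $s\geq0$, and find that $\|\theta\|_\infty\to0$.

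Take $T$ so large that $\|\theta\|_\infty\leq1$, and define
\[
 \chi(s)=\theta(s-\epsilon T)\,\bI_{\epsilon T\leq s\leq T}-\bI_{s>T},\qquad \Psi(v)=\int_0^v\big(1+\chi(-\log t)\big)\,dt .
\]
Then $0\leq\Psi'\leq2$, $\Psi=0$ on $[0,u]$, and $\int|\Psi'-1|\leq u^\epsilon$. The Laplace transform $\hat\chi$ of $\chi$ satisfies
\[
 \hat\chi(1+a)=\int_0^1v^a(\Psi'(v)-1)\,dv,\qquad |\hat\chi(z)|\leq\frac{u^{\epsilon\re z}}{\re z}\quad(\re z>0).
\]
By (\ref{theta}), $\hat\chi$ vanishes at all the nodes. The node $\lambda_0$ gives $\Psi(1)=1$.

\medskip\noindent\emph{Bounding the error.} We must bound $\hat\chi(x)$ for $x\geq c$. If $x\geq\pi c/(2\epsilon)$, then $|\hat\chi(x)|\leq u^{\pi c/2}$. Otherwise $x=c\cosh t$, with $t\geq0$ bounded in terms of $\epsilon$. In the half-plane $\re z>1/J$ we have $|\hat\chi|\leq J$. Dividing by the Blaschke factors of the nodes and using the maximum principle, we get
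\[
 |\hat\chi(x)|\leq J\prod_{j=1}^J\frac{|x-\lambda_j|}{x+\lambda_j-2/J}\leq4J\prod_{j=1}^J\frac{|x-\lambda_j|}{x+\lambda_j}
 =4J\prod_{j=1-J}^J\Big|\tanh\frac{t-(j-\frac12)\tau}2\Big| .
\]
For large $T$, at least $J'=\lfloor J/2\rfloor$ of the points $(j-\frac12)\tau$ lie on each side of $t$. On each side, the $l$-th nearest is within distance $l\tau$. The last product is therefore at most
\[
 \prod_{l=1}^{J'}\tanh^2\frac{l\tau}2\leq\exp\Big(-\frac2\tau\int_\tau^{J'\tau}\log\coth\frac s2\,ds\Big).
\]
The integral tends to $\int_0^\infty\log\coth(s/2)\,ds=\pi^2/4$, and $\pi^2/(2\tau)=(1-2\epsilon)\pi cT/2$. Thus $\err_b(\Psi)\leq u^{(1-3\epsilon)\pi c/2}$ for all small $u$.

It remains to let $\epsilon$ decrease to $0$ with $u$, in steps, slowly enough for these estimates to hold and for $u^\epsilon$ to tend to $0$. For the values of $u$ which are too large for the first step, we take $\Psi_u(v)=v$. \fin

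\subsection{Proof of Lemma \ref{sgn}}

Write $r_*=r_*(\kappa)$ and
\[
 A(z)=\cosh\Big(\frac L\pi\arccos\big(2p(z+\beta_0)\big)\Big).
\]
The two boundary values of $\arccos$ on $[1,\infty)$ are opposite, and $\cosh$ is even. So $A$ is holomorphic on a neighbourhood of $\{\re z\geq-\beta_0\}$. On this half-plane the real part of the arccosine lies in $[0,\pi/2]$, whence $|A|\leq\sqrt k$. On $[b,\infty)$ the arccosine is purely imaginary, whence $|A|\leq1$. Finally $A(-1)=\cosh(r_*L)\geq k^{r_*}/2$. Put
\[
 P(z)=\frac{-\beta_0^2\,z}{(z+\beta_0+1)^2}\,\frac{A(z)}{A(-1)},\qquad
 \eta(s)=\frac1{2\pi i}\int_{\re z=-1/2}\frac{P(z)}{1+z}e^{zs}\,dz .
\]
We have $P(0)=0$ and $P(-1)=1$. The function $P(z)/(1+z)$ is holomorphic for $\re z>-1$, is real on the real axis, and is $O(|z|^{-2})$ at infinity. Hence it is the Laplace transform, for $\re z>-1/2$, of the real function $\eta$ on $(0,\infty)$. Moving the line of integration to $\re z=-\beta_0$, across the pole at $-1$, gives
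\[
 |\eta(s)-e^{-s}|\leq Ck^{1/2-r_*}e^{-\beta_0s}.
\]
Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(e^{-s})=1-e^s\eta(s)$. The last display is the required bound on $\Psi'$. For $a\geq0$,
\[
 \int_0^1v^a(\Psi'(v)-1)\,dv=-\frac{P(a)}{1+a}.
\]
This vanishes at $a=0$, so $\Psi(1)=1$. It is $O(k^{-r_*})$ uniformly in $a\geq b$. \fin

\subsection{Proof of Lemma \ref{km}}

We condition on $Z_{n-k,n}$. Let $\Lambda=-\log S$, and let $\hat\Lambda(y)=\sum_{N(y)<j\leq k}\delta_{(j)}/j$ be the Nelson-Aalen estimator. It is classical (\cite{FH}, Chapter 3) that $\hat\Lambda(y)-\Lambda(y\wedge y_1)$ is a square integrable martingale, with second moment
\[
 \int_0^y\mathbb E\Big[\frac{\bI_{N(s)>0}}{N(s)}\Big]d\Lambda(s)\leq\int_0^y\frac{2\,d\Lambda}{kS_H}\leq\frac2{kS_H(y)} .
\]
Here we used that $N(s)$ is binomial, and that $d\Lambda\leq-dS_H/S_H$.

For $1\leq m\leq\bar m=\lfloor\log_2(k/L^4)\rfloor$, choose $t_m$ with $S_H(t_m)=2^{-m}$, and put $\bar t=t_{\bar m}$. By the inequalities of Doob and Chebyshev, outside an event of probability $O(1/L)$, we have for all these $m$
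\[
 N(t_m)\geq k2^{-m-1},\qquad \sup_{y\leq t_m}|\hat\Lambda(y)-\Lambda(y)|\leq L\sqrt{2^m/k}.
\]
Moreover $0\leq-\log\hat S-\hat\Lambda\leq\sum_{j>N}1/(j(j-1))=1/N$. On the good event, it follows that
\[
 |\log(\hat S/S)|\leq CL(kS_H)^{-1/2}\leq C/L\qquad\text{on }[0,\bar t\,].
\]
Beyond $\bar t$, both $\hat S$ and $S$ are at most $CS(\bar t)$, and $L^4\leq kS_H(\bar t)\leq2L^4$. Hence, for all $y\in[0,1]$,
\[
 |\hat S^\beta-S^\beta|(y)\leq CL^2k^{-1/2}\,(S^\beta S_H^{-1/2})(y\wedge\bar t)
 \leq CL^2k^{-1/2+\epsilon}\,(S^\beta S_H^{-1/2+\epsilon})(y\wedge\bar t).
\]
The function $t\mapsto(\bar F^\beta\bar H^{-1/2+\epsilon})(x^*e^{-t})$ is regularly varying at $0$, with index $(\beta-1/(2p)+\epsilon/p)/g>-1$. By (\ref{potter}), when $D_n$ is small, the last factor above is at most $2(1-y)^{-1+\eta}$ for some $\eta\in(0,1)$. This is integrable, and $\epsilon$ is arbitrary. \fin

\subsection{Proof of Lemma \ref{grow}}

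Put
\[
 U_i=E_{n-i+1,n}-\log(n/k),\qquad I_n=[-1,L+\log L],\qquad \epsilon_n=\frac1{L\sqrt k}.
\]
Since $U_{k+1}=o_\bP(1)$ and $U_1=L+O_\bP(1)$, the event $\Omega_n=\{|U_{k+1}|\leq1,\ U_1\in I_n\}$ has probability tending to one. We work on this event. Note that $\epsilon_ne^{u/2}\leq L^{-1/2}$ on $I_n$, and that $x_i=p(U_i-U_{k+1})$ under $\bP_p$.

By (\ref{xy}), for fixed $g$, the errors under study are functions of $\delta=(\delta_{(i)})_{i\leq k}$ and $x=(x_i)_{i\leq k}$. We first show that the points $x_i$ can be moved slightly, while the indicators, and hence the weights, stay fixed. The argument combines Le Cam's two-point method with a gliding hump.

\medskip\noindent\textbf{Claim.} \emph{Suppose that $W_n(\delta,x)\to0$ in $\bP_q$-probability for every admissible $q$. Let $\phi_n$ be deterministic, absolutely continuous functions on $I_n$, with $|\phi_n'(u)|\leq C\epsilon_ne^{u/2}$. Then $W_n(\delta,x')\to0$ in $\bP_p$-probability, where $x_i'=x_i+\phi_n(U_i)-\phi_n(U_{k+1})$.}

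\medskip
To prove it, let $d_n(\xi)=\phi_n'(\xi-\log(n/k))$ on the interval $J_n=\log(n/k)+I_n$, and $d_n=0$ elsewhere. Then $\sup|d_n|\leq CL^{-1/2}$. The Kullback-Leibler divergence of the law of the first $n$ observations under $\bP_{p+d_n}$ from their law under $\bP_p$ is at most
\[
 \frac n{p(1-p)}\int d_n(\xi)^2e^{-\xi}d\xi\leq Ck\epsilon_n^2|I_n|\to0 .
\]
So the total variation distance tends to $0$. Under $\bP_{p+d_n}$, on $\Omega_n$, the points in (\ref{xy}) are $p(U_i-U_{k+1})+\phi_n(U_i)-\phi_n(U_{k+1})$. If the claim failed, there would thus be $\eta>0$ and a subsequence along which
\begin{equation}\label{hump}
 \bP_{p+d_n}\big(|W_n(\delta,x)|>\eta,\ \Omega_n\big)\geq\eta .
\end{equation}
Since $n/k\to\infty$, we can thin this subsequence so that its intervals $J_n$ are disjoint and $q=p+\sum d_n$ is admissible. The probability in (\ref{hump}) involves only the values of $p+d_n$ on $J_n$, where this function equals $q$. So (\ref{hump}) also holds for $\bP_q$, which is a contradiction.

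\medskip\noindent\emph{Proof of (i).} For a $C^1$ function $\chi$ on $I_n$, put $\|\chi\|=\sup_{I_n}(|\chi|+|\chi'|)e^{-p\beta u}$ and
\[
 \ell_n(\chi)=\sum_{i=1}^kw_i\big(\chi(U_{k+1})-\chi(U_i)\big)-\frac g{1+g}\chi(U_{k+1}).
\]
Let $\chi_n$ be real and deterministic, with $\|\chi_n\|\leq1$. Since $p\beta+pg=1/2$, the functions
\[
 \phi_n(u)=-g^{-1}\log\big(1+\epsilon_n\chi_n(u)e^{pgu}\big)
\]
satisfy the condition of the Claim for large $n$. With $\psi_n(u)=e^{-pgu}+\epsilon_n\chi_n(u)$, we have $e^{-gx_i'}=\psi_n(U_i)/\psi_n(U_{k+1})$. Thus $\cE_n^{(1)}$, computed at $(\delta,x')$, equals $\ell_n(\psi_n)/\psi_n(U_{k+1})$. The Claim gives $\ell_n(\psi_n)=o_\bP(k^{-r})$. Subtracting the same relation for $\chi_n=0$, we get $\ell_n(\chi_n)=o_\bP(V_n)$. As the sequence $\chi_n$ is arbitrary, we have for every $\eta>0$
\begin{equation}\label{unif}
 \sup_{\|\chi\|\leq1}\bP_p\big(|\ell_n(\chi)|>\eta V_n,\ \Omega_n\big)\to0 .
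\end{equation}

Enclose $\cK$ in a closed disc contained in $\{\re z>-\beta\}$, with real centre $z_0$ and radius $\rho$, whose boundary avoids $0$. Write
\[
 e^{-zpu}=\sum_{j\geq0}\Big(\frac{z-z_0}\rho\Big)^j\frac{\zeta_j(u)}{(j+1)^2},
\]
which defines real functions $\zeta_j$. The norm of $u\mapsto e^{-zpu}$ is bounded, uniformly in $n$, for $z$ in a slightly larger disc. By Cauchy's inequalities, $\sum_j\|\zeta_j\|\leq C$.

For any summable real sequence $(a_j)$ and independent fair signs, we have $|\sum\pm a_j|\geq\max|a_j|$ with probability at least $1/2$, as is seen by flipping the sign of a largest term. Apply this to $a_j=\ell_n(\zeta_j)$, conditionally on the data, and apply (\ref{unif}) to $C^{-1}\sum\pm\zeta_j$, conditionally on the signs. We obtain $\sup_j|\ell_n(\zeta_j)|=o_\bP(V_n)$. Hence, uniformly on the disc,
\[
 e^{-zpU_{k+1}}\Big(z\,m_1(z)-\frac g{1+g}\Big)=\ell_n(e^{-zp\,\cdot})=o_\bP(V_n).
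\]
Since $V_n\to\infty$, we have $m_1=o_\bP(V_n)$ uniformly on the boundary circle. The maximum principle extends this to $\cK$.

\medskip\noindent\emph{Proof of (ii).} Let $\nu=\alpha+1$ and $\mu_a=\sum w_iy_i^a=g^am_a(g)$. Then $R_n=\mu_1\mu_\alpha/\mu_\nu$ and $\mu_1\geq\mu_\alpha\geq\mu_\nu$. Replacing $g$ by $2g$ increases $y_i$ by $y_i(1-y_i)\leq y_i-y_i^\nu$. It therefore increases each $\mu_a$, $a\geq1$, by at most $a(\mu_1-\mu_\nu)$, and multiplies $R_n$ by at most $(1+t)(1+\alpha t)$, where $t=\mu_1/\mu_\nu-1$. By (\ref{R0}), the actual factor tends in probability to $R(2g)/R(g)>1$. So there is $\eta>0$ such that, with probability tending to one,
\begin{equation}\label{gap}
 \mu_\nu\leq(1-3\eta)\mu_1 .
\end{equation}

Choose $A\geq2$ such that $\nu(1-e^{-gp(A-1)})^\alpha\geq\nu-\eta$, and let $\phi_n(u)=\epsilon_n(e^{u/2}-e^{A/2})_+$. Move the points along $x_i(s)=x_i+s\phi_n(U_i)$, $0\leq s\leq1$, keeping the weights fixed. Only points with $x_i\geq p(A-1)$ move, and they move by at most $L^{-1/2}$. Thus $y_i(s)/y_i$ and $\mu_a(s)/\mu_a$ tend to $1$ uniformly. On the event (\ref{gap}), for large $n$ and with all quantities evaluated at $s$,
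\[
 \frac d{ds}\log R_n=\sum_iw_i\dot y_i\Big(\frac1{\mu_1}+\frac{\alpha y_i^{\alpha-1}}{\mu_\alpha}-\frac{\nu y_i^\alpha}{\mu_\nu}\Big)
 \leq\sum_iw_i\dot y_i\,\frac{1-2\eta+\alpha-(\nu-\eta)}{\mu_\nu}=-\frac\eta{\mu_\nu}\sum_iw_i\dot y_i .
\]
Here $\dot y_i=g\phi_n(U_i)e^{-gx_i(s)}\geq0$. If $U_i\geq A+1$, then $\dot y_i\geq C^{-1}\epsilon_ne^{\beta x_i}$, because $U_i\geq x_i/p-1$.

By the Claim, (\ref{R0}) holds at $s=1$ as well as at $s=0$. So $\log R_n$ changes by $o_\bP(k^{-r})$ along the path. Integrating over $s$, we find
\[
 \sum_{i:\,U_i\geq A+1}w_ie^{\beta x_i}=o_\bP(V_n)\,m_\nu(g).
\]
For these indices we use $h_{-\beta/\nu}(x_i)^\nu\leq Ce^{\beta x_i}$. For the others, $x_i\leq p(A+2)$, so that $h_{-\beta/\nu}(x_i)\leq Ch_g(x_i)$. Adding the two contributions proves (ii). \fin

\subsection{Proof of Lemma \ref{two}}

We may take $a=0$ and $a'=1$. Let $O_j$ be the rectangle $\{1/j<\re z<j,\ |\operatorname{Im}z|<j\}$ with the ray $[1,\infty)$ removed. For $z\in O_j$, the subharmonic function $\log|f_n|$ is at most its average for the harmonic measure of $O_j$ at $z$. This measure is absolutely continuous with respect to length, as $O_j$ is a simply connected polygonal domain. By Fatou's lemma,
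\[
 v(z)\leq A-B\omega_j(z),
\]
where $\omega_j(z)$ is the probability that Brownian motion from $z$ hits the ray before leaving the rectangle. As $j\to\infty$, it increases to the probability of hitting the ray before the imaginary axis. The function $\arcsin$ maps $\{\re z>0\}\setminus[1,\infty)$ conformally onto the strip $\{0<\re\zeta<\pi/2\}$, and the ray corresponds to the side $\re\zeta=\pi/2$. The limit is therefore $\frac2\pi\re\arcsin z$. \fin

\end{document}
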